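\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sq}{^{\otimes 2}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf Archimedean copulas beyond $d$-monotonicity: A spectral law for smooth densities, with a power-divergence application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Archimedean copula is usually said to exist in $d$ dimensions when the pseudoinverse of its generator is $d$-monotone. That criterion only concerns extensions that are themselves Archimedean. This paper studies the largest number $N$ of random variables that can have a given Archimedean copula for every pair, with no other restriction on their joint distribution. A classical argument gives $N\le 1+1/\rho$, where $-\rho$ is the most negative correlation between $g(U_1)$ and $g(U_2)$ over all functions $g$. We prove that $N\rho\to1$ as $\rho\downarrow0$, uniformly over the bivariate Archimedean copulas whose densities have six continuous derivatives obeying a common bound. The conclusion can fail if either smoothness or the Archimedean form is dropped. For Frank and Ali--Mikhail--Haq copulas with weak negative dependence, $N$ is exponential in the dimension allowed by $d$-monotonicity. The power-divergence copulas have unbounded densities and need a separate analysis. For $-1<\lambda<0$, their Archimedean form stops at dimension $1+\lfloor 1/(1+\lambda)\rfloor$, whereas
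\[
N\sim\frac1\rho\sim\frac{\log^2(1+\lambda)}{\pi^2(1+\lambda)}\qquad\text{as }\lambda\downarrow-1.
\]
If their trivariate margins are prescribed instead, non-Archimedean extensions do not gain a single dimension.
\end{abstract}

\section{Introduction}

A copula describes the dependence in a random vector separately from its marginal distributions. Copulas are often selected and checked on pairs of variables, although the final model may involve many variables. One must then know whether the selected bivariate copulas belong to any joint distribution at all. This is the compatibility problem \citep[e.g.,][Ch.~3]{Joe1997}.

Archimedean copulas seem to come with an answer, because their formula makes sense with any number of arguments. The formula gives a copula in every dimension if and only if the pseudoinverse of the generator is completely monotone \citep{Kimberling1974}. It gives a copula in dimension $d$ if and only if the pseudoinverse is $d$-monotone \citep{McNeil2009}. However, the failure of one formula does not show that the bivariate margins are incompatible.

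The power-divergence (PD) copulas of \citet{Pearse2025} make this distinction important. For parameter $\lambda>-1$ they have a zero set of positive area, which those authors used to model insurance claims. The zero set rules out complete monotonicity, even when the dependence is positive overall. \citet{Pearse2025} showed that the Archimedean formula is valid in three dimensions only for $\lambda\le-1/2$, and they conjectured that it is valid in all dimensions for $\lambda\le-1$. \citet{Salazar2026} proved the conjecture. For $\lambda>-1$, neither paper determines how many variables can be pairwise dependent according to a PD copula.

When all pairs have the same copula, compatibility is the same as finite extendibility of an exchangeable pair, for which \citet[Sec.~1]{Aldous1985} asked for effective criteria. \citet{Konstantopoulos2019} gave a necessary and sufficient condition involving a supremum over all bounded test functions, and \citet{Carlier2023} described the convex geometry of the extendible laws. Explicit results exist for binary variables \citep{Liggett2007,Friesecke2013}. Finite de Finetti theorems \citep{Diaconis1980} derive consequences of extendibility, and the infinite case is surveyed by \citet{Mai2020}. The simplest necessary condition is that $n$ exchangeable variables have correlation at least $-1/(n-1)$. In general it is far from sufficient.

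In this paper, we show that the correlation condition, applied to all transformations of the variables, is asymptotically sufficient for Archimedean copulas with uniformly smooth densities (Theorem~\ref{thm:spectral}). One eigenvalue therefore determines the largest dimension to first order. The extensions that we construct reproduce the bivariate margins exactly, and their dimension can be exponentially larger than the Archimedean one. We then prove the same law for the PD copulas as $\lambda\downarrow-1$, and we evaluate the spectral quantity (Theorem~\ref{thm:pd}). Finally, we show that trivariate margins behave differently. For the PD copulas, prescribing them makes the Archimedean dimension the exact limit for all extensions (Theorem~\ref{thm:triples}).

Section~\ref{sec:background} gives definitions and classical facts. Section~\ref{sec:smooth} treats smooth Archimedean copulas, Section~\ref{sec:pd} treats the PD copulas, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the Supplement.

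\section{Background}\label{sec:background}

\subsection{Archimedean copulas}

Let $\phi:[0,1]\to[0,\infty]$ be continuous, convex and strictly decreasing, with $\phi(1)=0$. Its pseudoinverse $\psi$ equals $\phi^{-1}$ on $[0,\phi(0))$ and zero elsewhere. The function
\begin{equation}\label{eqn:arch}
C(u_1,\ldots,u_d)\equiv\psi(\phi(u_1)+\cdots+\phi(u_d))
\end{equation}
is a copula if and only if $\psi$ is $d$-monotone \citep{McNeil2009}. For smooth $\psi$, this means that $(-1)^j\psi^{(j)}\ge0$ for $j\le d$. The Clayton pseudoinverse $(1-t)_+^m$ is $d$-monotone if and only if $m\ge d-1$.

If $(U_1,\ldots,U_d)$ has the copula \eqref{eqn:arch} and $T_i\equiv\phi(U_i)$, then
\begin{equation}\label{eqn:survival}
\Pr(T_1>t_1,\ldots,T_d>t_d)=\psi(t_1+\cdots+t_d),
\end{equation}
and $(T_1,\ldots,T_d)/\sum_iT_i$ is uniform on the unit simplex \citep[Thm~3.1]{McNeil2009}.

\subsection{Two notions of dimension}

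\begin{definition}
The \emph{Archimedean dimension} $d(C)$ of an Archimedean copula $C$ is the supremum of the $d$ for which $\psi$ is $d$-monotone. The \emph{extension dimension} $N(C)$ of a symmetric $k$-variate copula $C$ is the supremum of the $n\ge k$ for which some $n$-variate copula has all its $k$-variate margins equal to $C$.
\end{definition}

Clearly $N(C)\ge d(C)$. An extension can always be made exchangeable by shuffling its coordinates. For a symmetric bivariate copula, define
\[
\rho(C)\equiv\sup\left\{-\E[g(U_1)g(U_2)]:\ \E[g(U_1)^2]\le1\right\}\ge0.
\]
If $C$ has a square-integrable density and $\rho(C)>0$, then $-\rho(C)$ is the smallest eigenvalue of the integral operator whose kernel is that density. Expanding $\E[\{g(U_1)+\cdots+g(U_n)\}^2]\ge0$ gives the classical bound
\begin{equation}\label{eqn:bound}
N(C)\le1+1/\rho(C).
\end{equation}
The case $\rho(C)=0$ is settled by a theorem of \citet{Widder1946}; see also \citet{Mai2020}.

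\begin{proposition}\label{prop:widder}
For a bivariate Archimedean copula, the following are equivalent: $\rho(C)=0$; $\psi$ is completely monotone; $N(C)=\infty$.
\end{proposition}

\subsection{Power-divergence copulas}

For $\lambda\ne-1,0$, the PD copula $C_\lambda$ has the generator
\[
\phi_\lambda(u)\equiv\frac{u^{\lambda+1}-(\lambda+1)u+\lambda}{\lambda(\lambda+1)}.
\]
Its pseudoinverse generally has no closed form. The copula has upper tail dependence for every $\lambda$, so it never has a bounded density. For $\lambda>-1$ we have $\phi_\lambda(0)<\infty$, and for $\lambda>0$ the zero curve carries positive probability \citep{Pearse2025}.

\section{Extensions of smooth Archimedean copulas}\label{sec:smooth}

\subsection{The spectral law}

Let $\mathcal S_M$ be the set of symmetric bivariate copulas with a density whose partial derivatives of orders zero to six are continuous on $[0,1]^2$ and bounded in absolute value by $M$. Our first result is a finite-dimensional counterpart of Proposition~\ref{prop:widder}.

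\begin{theorem}\label{thm:spectral}
Fix $M<\infty$.

(i) For every $\epsilon\in(0,1)$ there is a $\rho_0>0$ such that every Archimedean copula $C\in\mathcal S_M$ with $0<\rho(C)\le\rho_0$ satisfies
\[
\frac{1-\epsilon}{\rho(C)}\le N(C)\le1+\frac1{\rho(C)}.
\]

(ii) Let $C_j\in\mathcal S_M$ be copulas, not necessarily Archimedean, with $\rho(C_j)>0$. If they converge pointwise to an Archimedean copula with completely monotone pseudoinverse, then $N(C_j)\rho(C_j)\to1$.
\end{theorem}

The theorem does not require the copulas to be close to independence. Only the negative part of the spectrum must be small.

\subsection{Constructing the extensions}

Write $(g\otimes g')(x,y)\equiv g(x)g'(y)$ and $g\sq\equiv g\otimes g$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$, and let $\|g\|_{\BV}$ be the supremum norm of $g$ plus its total variation. Let $\sP_n$ be the set of non-negative multiples of densities of $(X_1,X_2)$, where $(X_1,\ldots,X_n)$ is exchangeable. Both asymptotic theorems of this paper rest on the following sufficient condition.

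\begin{theorem}\label{thm:construct}
Fix $a,\kappa,\epsilon\in(0,1)$, and let $n$ be sufficiently large in terms of these constants. Let $Y$ be a random probability density on $[0,1]$, and let $Z$ be a random function on $[0,1]$. Suppose that
\begin{enumerate}
\item[(a)] $Y\ge\kappa$, $\E[Y]=1$, and $\E\|Y\|_\infty^2\le1/\kappa$;
\item[(b)] $\E\langle Z,g\rangle^2\le(1-\epsilon)\|g\|_2^2/n$ for all $g\in L^2[0,1]$;
\item[(c)] $\E\|Z\|_{\BV}^2\le n^{-a}$.
\end{enumerate}
Then $\E[Y\sq]-\E[Z\sq]\in\sP_n$.
\end{theorem}

The construction starts from stratified sampling, a standard source of negative dependence \citep[e.g.,][]{Casarin2024}. Stratification produces more negative correlation than is required among step functions. Random matching supplies negative correlation within strata. The excess is then cancelled exactly by mixing with conditionally independent samples.

\subsection{Frank and Ali--Mikhail--Haq copulas}

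The Frank copula has $\psi(t)=-\theta^{-1}\log\{1+(e^{-\theta}-1)e^{-t}\}$, and the Ali--Mikhail--Haq (AMH) copula has $\psi(t)=(1-\theta)/(e^t-\theta)$. Both are negatively dependent for $\theta<0$.

\begin{proposition}\label{prop:frank}
As $\theta\uparrow0$, the bivariate Frank copula has $N\sim6/|\theta|$ and the bivariate AMH copula has $N\sim3/|\theta|$. Both have Archimedean dimension $\log_2(1/|\theta|)+O(1)$.
\end{proposition}

Thus the severe limit on negative dependence in the multivariate versions of these families comes mostly from the formula \eqref{eqn:arch}. Their bivariate margins allow exponentially more variables.

\subsection{Role of the assumptions}

Neither assumption of Theorem~\ref{thm:spectral}(i) can simply be removed.

\begin{proposition}\label{prop:sharp}
(i) The smooth copula density $1+\cos(2\pi(u_1-u_2))$ has $\rho=0$ and $N<\infty$.

(ii) A bivariate Archimedean copula with $t_0\equiv\phi(0)<\infty$ and $\psi'(t_0-)<0$ has $N=2$. This applies to $C_\lambda$ for all $\lambda>0$. It also applies to $\psi(t)=(e^{-t}-e^{-L})_+/(1-e^{-L})$, for which $\rho\to0$ as $L\to\infty$.
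\end{proposition}

\section{Extensions of power-divergence copulas}\label{sec:pd}

\subsection{A mixture representation}

Let $-1<\lambda<0$, and define $m\equiv1/(1+\lambda)$ and $\nu\equiv m-1$. Rescaling a generator does not change the copula, so we let $\psi_\lambda$ be the pseudoinverse of $\phi_\lambda/\phi_\lambda(0)$. Lambert's series for the trinomial equation expresses it as a mixture of Clayton pseudoinverses.

\begin{lemma}\label{lem:mixture}
For $-1<\lambda<0$,
\[
\psi_\lambda(t)=\sum_{k\ge1}p_k(1-t)_+^{\nu k+1},\qquad
p_k\equiv\frac1k\binom{mk}{k-1}\frac{(1-1/m)^{\nu k+1}}{m^{k-1}}.
\]
The $p_k$ are positive and sum to one. For $m\ge2$ and $k\le m$, the numbers $k^{3/2}p_k$ lie between two positive absolute constants.
\end{lemma}

\subsection{Prescribed bivariate margins}

Theorem~\ref{thm:spectral} does not cover the PD copulas. Nevertheless, its conclusion holds for them, and the common asymptotic value can be found.

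\begin{theorem}\label{thm:pd}
The bivariate PD copula satisfies
\[
N(C_\lambda)\sim\frac1{\rho(C_\lambda)}\sim\frac{\log^2(1+\lambda)}{\pi^2(1+\lambda)}\qquad\text{as }\lambda\downarrow-1.
\]
\end{theorem}

The logarithm has the following source. After a change of variables, component $k$ of the mixture has density approximately proportional to $(xy)^{k-1}\{1-(k/\nu)\log x\log y\}$. On its own, the first component could be extended to only about $\nu$ dimensions. The positive terms of the other components absorb the part of $\log x$ that can be approximated by a polynomial with coefficients of size at most about $\sqrt\nu$. What is left has squared $L^2$ norm about $\pi^2/\log^2\nu$.

\subsection{Prescribed margins in $k\ge3$ dimensions}

With three prescribed variables, one can condition on one of them and apply the variance argument to the others. This gives a sharp restriction on every Archimedean copula with $\phi(0)<\infty$.

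\begin{theorem}\label{thm:triples}
(i) Let $C$ be a $k$-variate Archimedean copula with $k\ge3$ and $\phi(0)=1$. If $N(C)\ge n\ge k$, then $\psi(t)/(1-t)^{n-1}$ is non-increasing on $[0,1)$. Consequently, the zero set of $C$ is contained in that of the Clayton copula with pseudoinverse $(1-t)_+^{n-1}$.

(ii) For $-1<\lambda<0$, we have $d(C_\lambda)=1+\lfloor m\rfloor$. For $3\le k\le d(C_\lambda)$, the $k$-variate PD copula has extension dimension exactly $1+\lfloor m\rfloor$.
\end{theorem}

For example, \citet{Pearse2025} estimated $\lambda=-0.647$ from Danish fire insurance data, which gives $m\simeq2.83$. The corresponding trivariate PD copula exists, but no four-dimensional copula of any form has it as all four trivariate margins.

\section{Discussion and conclusion}\label{sec:discussion}

The order of monotonicity of $\psi$ and the number of variables that can share its bivariate copula are different quantities. For Archimedean copulas with uniformly smooth densities, the second is asymptotically $1/\rho$ as $\rho\downarrow0$. For the PD copulas, it exceeds the first by an unbounded factor as $\lambda\downarrow-1$, and this gain disappears when triples are prescribed.

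Theorems~\ref{thm:spectral} and~\ref{thm:pd} are asymptotic and come without rates of convergence. In particular, we have not determined $N(C_\lambda)$ for the bivariate copula at a fixed $\lambda\in(-1,0]$. We do not claim that six derivatives are necessary in Theorem~\ref{thm:spectral}. A natural next step is a condition on generators that covers both theorems, together with other $\phi$-divergence copulas.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section*{\Large Supplementary information}

Sections S1 and S2 each establish one auxiliary lemma. Section S3 proves the results of the main text.

\section{Kernels that extend to $n$ dimensions}

A \emph{kernel} is a symmetric integrable function on $I^2$, where $I$ is a bounded interval. A number also denotes the corresponding constant kernel. The set $\sP_n$ is closed under sums and mixtures of finite total mass. It contains $g\sq$ for every integrable $g\ge0$.

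We say that a kernel $S$ has \emph{size at most $s$} if $S=\E[W\sq]$ for a random function $W$ with $\E\|W\|_\infty^2\le s$. Sizes add under sums and average under mixtures. For kernels depending on $n$, write $k\preccurlyeq k'$ if $k'-k$ has size $o(1)$. We use the identity
\begin{equation}\label{eqn:split}
(1+\eta)g\sq+(1+1/\eta)h\sq-(g+h)\sq=(\eta^{1/2}g-\eta^{-1/2}h)\sq,\qquad\eta>0.
\end{equation}

\begin{lemma}\label{lem:cone}
Let $\delta>0$, and split $I$ into intervals $B_1,\ldots,B_b$ of equal length.
\begin{enumerate}
\item[(i)] If $S$ has size at most $\delta$, then $\delta+S\in\sP_n$.
\item[(ii)] If $h$ is a kernel with $|h|\le\delta/(3n^2)$, then $\delta+h\in\sP_n$.
\item[(iii)] If a kernel $h$ vanishes outside $\bigcup_iB_i^2$, satisfies $\int h(x,y)\,\d y=0$, and has $|h|\le\delta/(2+n/b)$, then $\delta+h\in\sP_n$.
\item[(iv)] If $g_i$ vanishes outside $B_i$ and $\Sigma$ is a positive semidefinite matrix, then $\sum_{i,l}\Sigma_{il}\,g_i\otimes g_l$ has size $O(\log(2b)\max_i\Sigma_{ii}\|g_i\|_\infty^2)$.
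\end{enumerate}
\end{lemma}

\begin{proof}
We may take $I=[0,1]$ and $\delta=1$. For (i), write
\[
1+S=\tfrac12\E\left[(\|W\|_\infty+W)\sq+(\|W\|_\infty-W)\sq\right]+(1-\E\|W\|_\infty^2).
\]

For (ii), take the Hoeffding decomposition $h=h_0+h_1(x)+h_1(y)+h_2(x,y)$, in which $h_1$ and $h_2$ integrate to zero in each argument. We have $|h_j|\le2^j\|h\|_\infty$. Hence $1+h_0+\sum_ih_1(x_i)+\sum_{i<l}h_2(x_i,x_l)$ is non-negative on $[0,1]^n$. Its bivariate margin is $1+h$.

For (iii), assign $n$ indices to the blocks independently and uniformly. In each block, choose a uniformly random maximal matching of its indices. Given that indices 1 and 2 fall in the same block, let $L$ be the number of indices in that block. These two indices are matched to each other with probability
\[
q\ge\E[1/L]\ge1/\E[L]\ge1/(2+n/b).
\]
Give each matched pair in $B_i$ the density $b^2(1+h/q)$ on $B_i^2$, and give each unmatched index the uniform density on its block, all independently. Each variable is then uniform on its block, and the resulting pair density is $1+h$.

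For (iv), take $W=\sum_i\zeta_ig_i$ with $\zeta\sim\mathrm N(0,\Sigma)$, and apply the standard bound for the maximum of $b$ squared Gaussian variables.
\end{proof}

\section{The high-frequency part of the logarithm}

\begin{lemma}\label{lem:G}
For every $\eta\in(0,1/2)$ there is a real function $G$ on $(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda(s)\equiv-2\log s-G(s)$ extends to an even entire function, and $|\Lambda(z)|\le A(1+|z|)^Ae^{|\mathrm{Im}\,z|}$ for some constant $A$.
\item[(ii)] $G(s)$ and $G'(s)$ decay faster than every power of $s$ as $s\to\infty$.
\item[(iii)] $\int_0^\infty G(s)\cos(\omega s)\,s\,\d s=0$ for $|\omega|<1-\eta$.
\item[(iv)] $J\equiv\int_0^\infty G(s)^2s\,\d s\in[2,2(1-\eta)^{-2}]$, and $\int_0^\infty G(s)(-2\log s)\,s\,\d s\ge J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ with values in $[0,1]$, equal to zero on $[0,1-\eta]$ and to one on $[1,\infty)$. Let $G(|y|)$, $y\in\mathbb R^2$, be the radial function with Fourier transform $\hat G(\xi)=4\pi\chi(|\xi|)/|\xi|^2$.

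We use the Paley--Wiener--Schwartz theorem \citep[Thm~7.3.1]{Hormander1990}. It states that a tempered distribution has its Fourier transform supported in $\{|\xi|\le\omega\}$ if and only if it extends to an entire function bounded by a polynomial in $|z|$ times $e^{\omega|\mathrm{Im}\,z|}$.

The transform of $-2\log|y|$ equals $4\pi/|\xi|^2$ away from the origin. Hence the transform of $\Lambda(|y|)$ is supported in the unit disc. Restricting its entire extension to a coordinate axis gives (i). For $j\ge1$, both $\Delta^j\hat G$ and $|\xi|\Delta^j\hat G$ are integrable, which gives (ii).

By the same theorem, the transform of $F(y)\equiv\cos(\omega|y|)$ is supported in $\{|\xi|\le|\omega|\}$. Choose a radial Schwartz function $\beta$ whose transform equals one near this disc and vanishes for $|\xi|\ge1-\eta$. Then $F=F*\beta$ and $G*\beta=0$. Since $G$ is integrable on $\mathbb R^2$, we get $\int GF=\int(G*\beta)F=0$, which is (iii).

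Plancherel's theorem gives $J=4\int_0^\infty\chi(\omega)^2\omega^{-3}\d\omega$. Let $H$ be the radial function with transform $\hat G/|\xi|^2$. It is continuously differentiable, it decays rapidly together with its derivative, and $sG=-(sH')'$. Integration by parts gives
\[
\int_0^\infty G(s)(-2\log s)\,s\,\d s=2H(0)=4\int_0^\infty\chi(\omega)\omega^{-3}\d\omega.
\]
Part (iv) follows.
\end{proof}

\section{Proofs of results in the main text}

\begin{proof}[Proof of Proposition \ref{prop:widder}]
Complete monotonicity gives $N(C)=\infty$, and then \eqref{eqn:bound} gives $\rho(C)=0$. If $\rho(C)=0$, the choice $g(u)=\sum_ia_i1\{\phi(u)>t_i\}$ and \eqref{eqn:survival} show that $\sum_{i,l}a_ia_l\psi(t_i+t_l)\ge0$. A continuous function on $(0,\infty)$ with this property is the Laplace transform of a positive measure on $\mathbb R$ \citep[Ch.~VI, Thm~21]{Widder1946}. Since $\psi$ is bounded, the measure is carried by $[0,\infty)$.
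\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construct}]
All asymptotic bounds below depend only on $a$, $\kappa$ and $\epsilon$. Put $\theta\equiv\min\{\kappa/2,\epsilon^2/8\}$, $X\equiv(Y-\theta)/(1-\theta)$ and $\delta\equiv1-(1-\theta)^2\le\epsilon^2/4$. Then $X$ is a random density with $X\ge\kappa/2$, $\E[X]=1$ and $\E\|X\|_\infty^2\le4/\kappa$. Moreover,
\[
\E[Y\sq]=\delta+(1-\delta)\E[X\sq].
\]
Use $b\equiv\lceil n^{1-a/2}\rceil$ equal blocks $B_i$, and put $\gamma\equiv2b/(\kappa n)$. Note that $\gamma\log(2b)\to0$. Let $\Pi\equiv b\sum_i1_{B_i}\sq$, the kernel of the orthogonal projection onto functions that are constant on each block.

\emph{Step 1: stratified sampling.} Condition on $X$. Put $\mu_i\equiv\int_{B_i}X$ and $X_i\equiv X1_{B_i}/\mu_i$, so that $n\mu_i\ge1/\gamma\ge1$. Independently for each $i$, round $n(\mu_1+\cdots+\mu_i)$ to a neighbouring integer $L_i$ without bias. Set $L_0\equiv0$.

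The counts $n_i\equiv L_i-L_{i-1}$ are non-negative, sum to $n$, and have means $n\mu_i$. Their covariance matrix $\Gamma$ is at most the identity, since
\[
\mathrm{Var}\Big(\sum_ir_in_i\Big)\le\frac14\sum_{i<b}(r_i-r_{i+1})^2\le\sum_ir_i^2.
\]
Draw $n_i$ independent points from $X_i$ for each $i$, and shuffle the $n$ points. Their unconditional pair density, multiplied by $(n-1)/n$, is
\[
k_1\equiv\E\Big[X\sq+\frac1{n^2}\sum_{i,l}\Gamma_{il}X_i\otimes X_l-\frac1n\sum_i\mu_iX_i\sq\Big]\in\sP_n.
\]
We claim that
\begin{equation}\label{eqn:strat}
k_1\preccurlyeq\E[X\sq]-\frac{1-\gamma}n\E\sum_i\mu_iX_i\sq\preccurlyeq\E[X\sq]-\frac{1-\gamma}n\Pi.
\end{equation}
The first difference is $\E\sum_{i,l}\Sigma_{il}X_i\otimes X_l$ with $\Sigma=(\gamma/n)\mathrm{diag}(\mu_i)-\Gamma/n^2$. This matrix is positive semidefinite because $\gamma\mu_i\ge1/n$. The second difference is
\[
\frac{1-\gamma}n\E\sum_i\mu_i(X_i-b1_{B_i})\sq,
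\]
because $\E[\mu_i]=1/b$ and $\E[\mu_iX_i]=1_{B_i}$. Now $\|X_i-b1_{B_i}\|_\infty\le\|X_i\|_\infty$ and $\mu_i\|X_i\|_\infty^2/n\le\gamma\|X\|_\infty^2$. By Lemma~\ref{lem:cone}(iv), both differences have size $O(\gamma\log(2b))$. This proves \eqref{eqn:strat}.

\emph{Step 2: dominating the negative part.} Write $Z=Z_1+Z_2$ with $Z_1\equiv\Pi Z$. By \eqref{eqn:split} and (c),
\[
\E[Z\sq]\preccurlyeq(1+\epsilon)\E[Z_1\sq]+(1+1/\epsilon)\E[Z_2\sq].
\]
By (b), $(1+\epsilon)\E\langle Z_1,g\rangle^2\le(1-\epsilon^2)\|\Pi g\|_2^2/n$. Also, $1-\epsilon^2\le(1-\delta)(1-\gamma)$ for large $n$. Lemma~\ref{lem:cone}(iv), with $g_i=1_{B_i}$ and $\Sigma_{ii}\le b/n$, therefore gives
\[
(1+\epsilon)\E[Z_1\sq]\preccurlyeq(1-\delta)(1-\gamma)\Pi/n.
\]

Next put $z_i\equiv Z_21_{B_i}$, $\alpha_i\equiv\|z_i\|_\infty$ and $\alpha\equiv\sum_i\alpha_i\le\|Z\|_{\BV}$. Omitting terms with $\alpha_i=0$, define
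\[
H\equiv\E\sum_i(\alpha/\alpha_i)z_i\sq.
\]
Given $Z$, choose $i$ with probability $\alpha_i/\alpha$ and let $W\equiv(\alpha/\alpha_i)z_i-Z_2$, with $W\equiv0$ if $\alpha=0$. Then $H-\E[Z_2\sq]=\E[W\sq]$ and $\|W\|_\infty\le2\alpha$. Thus $\E[Z_2\sq]\preccurlyeq H$. The kernel $H$ vanishes outside $\bigcup_iB_i^2$, integrates to zero in each argument, and satisfies $|H|\le\E[\alpha^2]\le n^{-a}$.

\emph{Step 3: exact cancellation.} Steps 1 and 2 give a kernel $S$ of size $o(1)$ such that
\[
\E[Y\sq]-\E[Z\sq]=(1-\delta)k_1+\{\delta/2-(1+1/\epsilon)H\}+\{\delta/2+S\}.
\]
Since $n/b\le n^{a/2}$, the second term lies in $\sP_n$ for large $n$ by Lemma~\ref{lem:cone}(iii). The third does so by Lemma~\ref{lem:cone}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
We first prove (ii). Call the limit $C_0$. By the Arzel\`a--Ascoli theorem, the densities $c_j$ converge uniformly to a density $c_0$ of $C_0$. Let $A_j$ be the operator with kernel $c_j-1$, and let $A_j^+$ and $A_j^-$ be its positive and negative parts. We identify operators with their kernels. Then $A_j\to A_0$ in norm, $A_0$ is positive semidefinite, and $\rho_j\equiv\rho(C_j)=\|A_j^-\|\to0$.

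Let $\varphi_l$, $l\ge1$, be the non-constant orthonormal Legendre polynomials on $[0,1]$. They satisfy $\|\varphi_l\|_\infty=(2l+1)^{1/2}$. Since $\varphi_l$ has at most $l$ monotone pieces, $\|\varphi_l\|_{\BV}\le(2l+1)^{3/2}$. By Jackson's theorem, $c_j(u,\cdot)$ is uniformly within $O(l^{-6})$ of a polynomial of degree less than $l$. Hence, uniformly in $j$, and by passage to the limit also for $j=0$,
\begin{equation}\label{eqn:decay}
\langle\varphi_l,A_j^\pm\varphi_l\rangle\le\|A_j\varphi_l\|_2=O(l^{-6}).
\end{equation}

\emph{Step 1: the negative part.} Let $Z_j\equiv\sum_l\zeta_l\varphi_l$, where the $\zeta_l$ are centred Gaussian variables with covariances $\langle\varphi_l,A_j^-\varphi_{l'}\rangle$. Then $\E[Z_j\sq]=A_j^-$. Minkowski's inequality and \eqref{eqn:decay} give
\begin{equation}\label{eqn:Zj}
(\E\|Z_j\|_{\BV}^2)^{1/2}=O\Big(\sum_ll^{3/2}\min\{\rho_j^{1/2},l^{-3}\}\Big)=O(\rho_j^{1/12}).
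\end{equation}

The next two steps show that $1+A_j^+=\E[Y_j\sq]$, where $Y_j$ satisfies (a) of Theorem~\ref{thm:construct} with $\kappa$ independent of large $j$. They adapt ideas used to describe the interior of the cone of completely positive matrices \citep{Dur2008,Dickinson2010}.

We use the following normalisation twice. Suppose that $\E[X\sq]$ has uniform margins, that $X\ge\kappa_1>0$, and that $\int X\le\kappa_2$. Reweight the law of $X$ by $(\int X)^2$, and put $Y\equiv X/\int X$. Then $Y$ is a random density with $Y\ge\kappa_1/\kappa_2$ and $\E[Y]=1$. Neither the kernel nor the expected squared supremum norm changes.

\emph{Step 2: a strictly positive representation of $c_0$.} By Bernstein's theorem, the pseudoinverse of $C_0$ is $\E[e^{-Vt}]$ for a random variable $V>0$. With $s\equiv\phi(u)$, where $\phi$ generates $C_0$, put
\[
q_v(u)\equiv ve^{-vs}/\E[Ve^{-Vs}].
\]
Each $q_v$ is a density on $(0,1)$, $\E[q_V]=1$, and $c_0=\E[q_V\sq]$. Since $c_0(u,u)\le M$, every event $B$ satisfies $\E[q_V(u);B]^2\le M\Pr(B)$.

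Let $v_0$ be the infimum of the support of $V$. For $B=\{V\le v_0+\eta\}$, the left-hand side tends to one as $s\to\infty$. Letting $\eta\downarrow0$ gives $p\equiv\Pr(V=v_0)\ge1/M$, and hence $v_0>0$. If $\E[V]$ were infinite, the left-hand side would tend to one as $s\downarrow0$ for every $B=\{V>L\}$, which is impossible. Therefore $q_{v_0}\ge v_0/\E[V]>0$.

If $p=1$, take $Y_0\equiv1$. Otherwise put $y_1\equiv p^{1/2}q_{v_0}$ and $y_2\equiv(1-p)^{1/2}\E[q_V\mid V>v_0]$. Note that $0\le y_2\le(1-p)^{-1/2}$. Rotate this pair:
\[
\tilde y_1\equiv y_1\cos\vartheta-y_2\sin\vartheta,\qquad\tilde y_2\equiv y_1\sin\vartheta+y_2\cos\vartheta.
\]
Let $X\equiv p^{-1/2}\tilde y_1$ if $V=v_0$, and let $X\equiv q_V+(1-p)^{-1/2}(\tilde y_2-y_2)$ otherwise. Since $\tilde y_1\sq+\tilde y_2\sq=y_1\sq+y_2\sq$, we have $\E[X\sq]=c_0$. For small $\vartheta>0$, $X$ is bounded below by a positive constant, because $1-\cos\vartheta=o(\sin\vartheta)$. Its integral takes at most two values. Normalising gives a random density $Y_0\ge\kappa_0>0$ with $\E[Y_0]=1$ and $\E[Y_0\sq]=c_0$.

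\emph{Step 3: perturbing the representation.} The rule $\xi(A_0^{1/2}g)\equiv\langle Y_0-1,g\rangle$ is a linear isometry from the range of $A_0^{1/2}$ into the centred square-integrable random variables. Extend it to $L^2[0,1]$, by continuity on the closure of the range and by independent Gaussian variables on the orthogonal complement. Put
\[
X_j\equiv1+\sum_l\xi\big((A_j^+)^{1/2}\varphi_l\big)\varphi_l.
\]
By \eqref{eqn:decay}, the series converges in mean square in the supremum norm. We have $X_0=Y_0$ and $\E[X_j\sq]=1+A_j^+$. Also, $(A_j^+)^{1/2}\to A_0^{1/2}$ in norm, so dominated convergence gives
\[
(\E\|X_j-Y_0\|_\infty^2)^{1/2}\le\sum_l(2l+1)^{1/2}\big\|\{(A_j^+)^{1/2}-A_0^{1/2}\}\varphi_l\big\|_2\to0.
\]

Let $\Omega_j\equiv\{\|X_j-Y_0\|_\infty\le\kappa_0/2\}$. Then $\Pr(\Omega_j)\to1$ and $\beta_j\equiv\E[\|X_j\|_\infty^2;\Omega_j^c]\to0$. There is an independent, symmetrically distributed random function $W_j$ with
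\[
\|W_j\|_\infty^2=\beta_j/\Pr(\Omega_j),\qquad\Pr(\Omega_j)\E[W_j\sq]=\E[X_j\sq;\Omega_j^c].
\]
To obtain it, reweight the law of $X_j$ by $\|X_j\|_\infty^21_{\Omega_j^c}/\beta_j$, rescale to the required norm, and attach a random sign. If $\beta_j=0$, take $W_j\equiv0$. It follows that
\[
1+A_j^+=\Pr(\Omega_j)\,\E[(X_j+W_j)\sq\mid\Omega_j].
\]
For large $j$, on $\Omega_j$ we have $X_j+W_j\ge\kappa_0/4$ and $\int(X_j+W_j)\le2$. Normalising gives the required $Y_j$.

\emph{Step 4: conclusion.} Fix $\epsilon\in(0,1)$, and let $n\equiv\lceil(1-\epsilon)/\rho_j\rceil$. For large $j$, we have $\rho_j\le(1-\epsilon/2)/n$, and \eqref{eqn:Zj} gives $\E\|Z_j\|_{\BV}^2\le n^{-1/7}$. By Theorem~\ref{thm:construct},
\[
c_j=\E[Y_j\sq]-\E[Z_j\sq]\in\sP_n.
\]
Together with \eqref{eqn:bound}, this proves (ii).

Suppose that (i) fails. Then there are Archimedean $C_j\in\mathcal S_M$ with $0<\rho(C_j)\to0$ and $N(C_j)\rho(C_j)<1-\epsilon$. Along a subsequence, their densities converge uniformly to the continuous density $c_0$ of an associative copula $C_0$ with $\rho(C_0)=0$.

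If $C_0(u,u)=u$ for some $u\in(0,1)$, then $c_0$ vanishes on $[0,u]\times[u,1]$ and on its transpose. This forces $c_0(u,\cdot)=0$, contradicting $\int c_0(u,v)\,\d v=1$. An associative copula with $C_0(u,u)<u$ on $(0,1)$ is Archimedean \citep[Thm~4.1.6]{Nelsen2006}. By Proposition~\ref{prop:widder}, its pseudoinverse is completely monotone. This contradicts (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frank}]
Both densities are jointly smooth in $(\theta,u_1,u_2)$ near $\theta=0$. They equal $1+\gamma\theta(1-2u_1)(1-2u_2)+O(\theta^2)$, with $\gamma=1/2$ for Frank and $\gamma=1$ for AMH. Thus $\rho=\gamma|\theta|/3+O(\theta^2)$ for $\theta<0$, and Theorem~\ref{thm:spectral}(ii) applies.

Next, $(-1)^d\psi^{(d)}(t)$ is a positive multiple of $F_r(z)\equiv\sum_{k\ge1}k^r(-z)^{k-1}$. Here $(r,z)=(d-1,(e^{|\theta|}-1)e^{-t})$ for Frank, and $(r,z)=(d,|\theta|e^{-t})$ for AMH. If $0<z<2^{-r}$, the terms decrease in absolute value, so $F_r(z)\ge0$. If $z=2^{1-r}$ and $r\ge5$, they decrease from the second term onwards, so $F_r(z)\le1-2+4(3/4)^r<0$. Hence $d(C)=\log_2(1/|\theta|)+O(1)$.
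\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) The kernel is positive semidefinite, so $\rho=0$. Given an extension to $n$ dimensions, put $z_k\equiv n^{-1}\sum_je^{2\pi\mathrm ikU_j}$. Then $\E|z_1|^2\ge1/2$ and $\E|z_2|^2=\E|z_3|^2=1/n$. Non-negativity of the Fej\'er kernel gives $1+2\sum_{k=1}^3(1-k/4)\mathrm{Re}(z_ke^{\mathrm ik\vartheta})\ge0$ for all $\vartheta$. Hence $\frac32|z_1|\le1+|z_2|+\frac12|z_3|$. Taking $L^2$ norms gives $3/(2\sqrt2)\le1+3/(2\sqrt n)$, which bounds $n$.

(ii) By \eqref{eqn:survival}, $\Pr(T_2=t_0-s\mid T_1=s)=\psi'(t_0-)/\psi'(s)$ for almost every $s\in(0,t_0)$. This exceeds $1/2$ for $s$ near $t_0$. In a trivariate extension, the event $T_2=T_3=t_0-T_1$ would therefore have positive probability. That is impossible, because $T_2/(T_2+T_3)$ is uniform. For $C_\lambda$ with $\lambda>0$, we have $\psi'(t_0-)=1/\phi_\lambda'(0)=-\lambda$.

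In the last example, $T_1$ has density $e^{-s}/(1-e^{-L})$ on $[0,L]$. With $h(s)\equiv g(s)e^{-s/2}$, and with all variables of integration in $[0,L]$,
\begin{align*}
(1-e^{-L})\E[g(T_1)g(T_2)]={}&\Big(\int g(s)e^{-s}\d s\Big)^2+e^{-L/2}\int h(s)h(L-s)\,\d s\\
&-\iint_{s+t>L}h(s)h(t)e^{-(s+t)/2}\,\d s\,\d t.
\end{align*}
The Cauchy--Schwarz inequality gives $\rho\le(1+\sqrt L)e^{-L/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixture}]
For $0<t<1$, the number $y\equiv\psi_\lambda(t)^{1/m}$ is the unique root in $(0,1)$ of $y-y^m/m=a$, where $a\equiv(1-1/m)(1-t)$. The generalised binomial series $\mathcal B(z)$ satisfies
\[
\mathcal B=1+z\mathcal B^m,\qquad\mathcal B(z)^m=\sum_{k\ge1}\frac1k\binom{mk}{k-1}z^{k-1}
\]
\citep[Sec.~5.4]{Graham1994}. By Stirling's formula, its radius of convergence is $(1-1/m)^\nu/m$.

Thus $a\mathcal B(a^\nu/m)$ solves the same equation for $0<a<1-1/m$. It is continuous, tends to zero with $a$, and cannot equal one in this range. It therefore equals $y$. Raising it to the power $m$ gives the expansion, and letting $t\downarrow0$ gives $\sum_kp_k=1$. Finally, for $m\ge2$,
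\[
p_k=\frac{k^{k-1}}{k!}(1-1/m)^{\nu k+1}\prod_{j=0}^{k-2}\Big(1-\frac j{mk}\Big)=\frac{k^{k-1}e^{-k}}{k!}\,e^{O(k/m)}.
\]
Stirling's formula gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pd}]
Let $\nu\to\infty$, and note that $\nu\sim1/(1+\lambda)$. By \eqref{eqn:bound}, it suffices to prove
\begin{equation}\label{eqn:two}
\rho(C_\lambda)\ge(1-o(1))\frac{\pi^2}{\nu\log^2\nu},\qquad N(C_\lambda)\ge(1-o(1))\frac{\nu\log^2\nu}{\pi^2}.
\end{equation}
Neither quantity changes when the same one-to-one map is applied to every variable. We work with $X_i\equiv(1-T_i)^\nu$. Define
\[
e_k(x)\equiv x^{k-1},\qquad\ell(x)\equiv\nu(x^{-1/\nu}-1),\qquad w_k\equiv p_kk(k+1/\nu),
\]
and put $\beta_k\equiv w_k(\nu k-1)/\nu^2$. The pair $(T_1,T_2)$ has density $\psi_\lambda''(t_1+t_2)$. By Lemma~\ref{lem:mixture}, $(X_1,X_2)$ has density
\begin{equation}\label{eqn:f}
f=\sum_{k\ge1}w_k\,e_k\sq\,\big(1-\ell\sq/\nu^2\big)_+^{\nu k-1},
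\end{equation}
and the $k$-th term has margin $(w_k/k)x^{k-1+1/\nu}$. We have $w_k\le2k^2$ for all $k$, and $w_k\asymp k^{1/2}$ for $k\le\nu$. Also,
\begin{equation}\label{eqn:ell}
\ell(x)\le x^{-1/\nu}\log(1/x),\qquad0\le\ell(x)+\log x\le x^{-1/\nu}(\log x)^2/(2\nu).
\end{equation}

Fix a small $\eta>0$, and take $G$, $\Lambda$ and $J$ from Lemma~\ref{lem:G}. Constants may depend on $\eta$. Both parts of the proof use the conformal map from a disc to a strip, as in sinc approximation \citep{Stenger1993}.

\medskip\noindent\textbf{Part 1: the bound on $\rho$.} Put $r\equiv1-\eta$ and $\sigma\equiv2(1+\eta)\log\nu/\{\pi(1-\eta)\}$. Define
\[
g(x)\equiv G(\sigma y)\,y\coth y\quad\text{for }x=r\tanh^2y,\ y>0,
\]
and $g\equiv0$ on $[r,1]$. Then $g(x)\,\d x=2rG(\sigma y)\sech^2(y)\,y\,\d y$. Hence
\[
\langle g,e_k\rangle=2r^k\int_0^\infty G(\sigma y)F_k(y)\,y\,\d y,\qquad F_k\equiv\sech^2\cdot\tanh^{2k-2}.
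\]
On the strip $|\mathrm{Im}\,y|\le\pi/4$, we have $|\tanh y|\le1$ and $|\sech^2y|=O(e^{-2|\mathrm{Re}\,y|})$. Shifting the contour gives $\hat F_k(\omega)=O(e^{-\pi|\omega|/4})$, uniformly in $k$. Insert $F_k(y)=(2\pi)^{-1}\int\hat F_k(\omega)\cos(\omega y)\,\d\omega$ above. By Lemma~\ref{lem:G}(iii), only $|\omega|\ge(1-\eta)\sigma$ contributes. Therefore
\begin{equation}\label{eqn:moments}
\langle g,e_k\rangle=O(r^k\nu^{-(1+\eta)/2}).
\end{equation}

Substituting $s=\sigma y$ and using dominated convergence gives $\|g\|_2^2\sim2rJ/\sigma^2$ and $\int g^2x\,\d x=o(\sigma^{-2})$. The margin of $f$ is at most $w_1+O(x)$ on $[0,r]$, so
\[
\E[g(X_1)^2]\le(1+o(1))\,w_1\,2rJ/\sigma^2.
\]
By \eqref{eqn:ell}, and by \eqref{eqn:moments} with $k=1$, we may replace $\ell$ by $-\log(\sigma^2x/r)$ in $\langle g,\ell\rangle$ with error $o(\sigma^{-2})$. The latter function equals $-2\log(\sigma\tanh(s/\sigma))$, and $\tanh s\le\sigma\tanh(s/\sigma)\le s$. Dominated convergence and Lemma~\ref{lem:G}(iv) give
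\[
\langle g,\ell\rangle\ge(1-o(1))\,2rJ/\sigma^2.
\]

For $q\ge2$ and $z\ge0$, we have $|(1-z)_+^q-1+qz|\le q^2z^2/2$. Applying this in \eqref{eqn:f}, and discarding the negative terms with $k\ge2$, gives
\[
\E[g(X_1)g(X_2)]\le-\beta_1\langle g,\ell\rangle^2+\sum_kw_k\langle g,e_k\rangle^2+\frac1{2\nu^2}\sum_kw_kk^2\langle|g|,e_k\ell^2\rangle^2.
\]
The first sum is $O(\nu^{-1-\eta})$ by \eqref{eqn:moments}. The last term is $O(\nu^{-2})$ by \eqref{eqn:ell}, since $g$ vanishes on $[r,1]$. As $\beta_1\sim w_1/\nu$ and $J\ge2$,
\[
\rho(C_\lambda)\ge(1-o(1))\frac{2rJ}{\nu\sigma^2}\ge(1-o(1))\frac{(1-\eta)^3}{(1+\eta)^2}\,\frac{\pi^2}{\nu\log^2\nu}.
\]
Letting $\eta\downarrow0$ proves the first half of \eqref{eqn:two}.

\medskip\noindent\textbf{Part 2: the extension.} Fix $\epsilon\in(0,1)$, and put
\[
n\equiv\lfloor(1-\epsilon)\nu\log^2\nu/\pi^2\rfloor,\quad K\equiv\lceil\log^3\nu\rceil,\quad D\equiv\lceil\log^2\nu\rceil,\quad\tau\equiv\nu^{-4}.
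\]
We show that $f\in\sP_n$ for large $\nu$. For $k>K$, the function $(1-t)_+^{\nu k+1}$ is $n$-monotone, so the $k$-th term of \eqref{eqn:f} lies in $\sP_n$. It remains to treat the sum $f_K$ of the first $K$ terms. This kernel is non-decreasing in each argument, and $f_K\le\sum_{k\le K}w_k=\nu^{o(1)}$.

\emph{Step 1: pairs containing a value below $\tau$.} Let $I\equiv[\tau,1]$. Any finite measure on $n$-tuples induces a measure on pairs, by summing over ordered pairs of distinct coordinates. If the induced measure has a density, that density lies in $\sP_n$. We use two such measures.

In the first, two points have intensity $f_K/2$ on $(0,\tau)^2$, and the other $n-2$ are independent and uniform on $I$. The induced density is $f_K$ on $(0,\tau)^2$. At $(x,y)\in(0,\tau)\times I$, it equals
\[
v(x)\equiv\frac{n-2}{1-\tau}\int_0^\tau f_K(x,x')\,\d x'\le2n\tau f_K(x,y)\le\tfrac12f_K(x,y).
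\]
On $I^2$, it is at most $n^2\tau^2\nu^{o(1)}$.

For the second, let $a_x\equiv f_K(x,\cdot)-v(x)$ on $I$, and let $\bar a_x\equiv\int_Ia_x$. By monotonicity,
\[
\bar a_x\ge\tfrac12(1-\tau)\int_0^1f_K(x,y)\,\d y\ge\tfrac14w_1x^{1/\nu}.
\]
Give one point $x\in(0,\tau)$ the intensity $\bar a_x/(n-1)$, and draw the other $n-1$ independently from $a_x/\bar a_x$. The induced density is $a_x(y)$ on $(0,\tau)\times I$. On $I^2$, it is
\[
(n-2)\int_0^\tau a_x\sq/\bar a_x\,\d x\le n\tau\nu^{o(1)}.
\]

Together, the two measures reproduce $f_K$ exactly outside $I^2$. On $I^2$ they contribute a kernel $h$ with $|h|\le\nu^{-3+o(1)}$. It is enough to show that $f_K-h$, restricted to $I^2$, lies in $\sP_n$. From now on, all functions and norms are on $I$, and sums are over $k\le K$. Since $\ell=O(\log\nu)$ on $I$, a second-order Taylor expansion of \eqref{eqn:f} gives
\begin{equation}\label{eqn:taylor}
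f_K-h=\sum_kw_ke_k\sq-\sum_k\beta_k(e_k\ell)\sq+\sum_k\tilde\beta_k(e_k\ell^2)\sq+\tilde h,
\end{equation}
where $\tilde\beta_k\ge0$ and $|\tilde h|\le\nu^{-3+o(1)}=o(n^{-2})$.

\emph{Step 2: approximating $\ell$ by a polynomial.} Now put $R\equiv1+\eta$, $\sigma\equiv2(1-\eta)\log\nu/\pi$ and $y(x)\equiv\artanh\sqrt{x/R}$. Consider
\[
-\log x-G(\sigma y(x))=\log\{\sigma^2y(x)^2/x\}+\Lambda(\sigma y(x)).
\]
The right-hand side is analytic in $|x|<R$, because $\Lambda$ is even and $y(x)^2/x$ is analytic without zeros there. In this disc, $|\mathrm{Im}\,y(x)|<\pi/4$. By Lemma~\ref{lem:G}(i), the function is bounded by $\nu^{(1-\eta)/2+o(1)}$ on $|x|=\sqrt R$. Its $j$-th Taylor coefficient is therefore at most $\nu^{(1-\eta)/2+o(1)}R^{-j/2}$ in absolute value.

Let $P$ be its Taylor polynomial of degree $D$, and put $Q\equiv\ell-P$. The truncation error and its derivative are $O(1/\nu)$ on $[0,1]$. The function $\ell+\log$ is monotone. With \eqref{eqn:ell}, this gives $\|Q-G(\sigma y)\|_{\BV}\le\nu^{-1+o(1)}$. Since $\d x\le2Ry\,\d y$ and $x\le Ry^2$, Lemma~\ref{lem:G} yields
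\[
\|Q\|_2^2\le(1+o(1))\frac{2RJ}{\sigma^2},\qquad\int_IQ^2x^2\,\d x=o(\sigma^{-2}),\qquad\|Q\|_{\BV}=O(\log\nu).
\]
Moreover, $\sup_{[1/2,1]}|Q|$ decays faster than every power of $\sigma$.

Write $e_k\ell=P_k+Q_k$, where $(P_k,Q_k)\equiv(e_kP,e_kQ)$ for $k\le K-D$, and $(P_k,Q_k)\equiv(0,e_k\ell)$ otherwise. All these functions have BV norm at most $\nu^{o(1)}$. We have $\beta_1\le w_1/\nu$, $\beta_k=O(k^{3/2}/\nu)$ and $\|e_k\ell\|_2^2=O(k^{-3})$. Hence
\[
\nu\sum_{k\ge2}\beta_k\|Q_k\|_2^2=O\Big(\int_IQ^2x^2\,\d x+K^{5/2}\sup_{[1/2,1]}Q^2+DK^{-3/2}\Big)=o(\sigma^{-2}).
\]
Adding the term $k=1$ and using $J\le2(1-\eta)^{-2}$ gives
\begin{equation}\label{eqn:trace}
\sum_k\beta_k\|Q_k\|_2^2\le(1+o(1))\,w_1\frac{1+\eta}{(1-\eta)^4}\,\frac{\pi^2}{\nu\log^2\nu}.
\end{equation}

\emph{Step 3: absorbing the polynomial part.} Each $P_k$ is a combination of $e_1,\ldots,e_K$. Thus
\[
(1+1/\eta)\sum_k\beta_kP_k\sq=\sum_{i,l\le K}\Sigma_{il}\,e_i\otimes e_l,
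\]
where $\Sigma$ is positive semidefinite. By the bound on the Taylor coefficients, its trace is at most $\nu^{-\eta+o(1)}$. Put $\gamma\equiv\nu^{-\eta/2}$. For large $\nu$, the eigenvalues of $\gamma\,\mathrm{Id}-\Sigma$ lie in $[0,\gamma]$. A unit vector of coefficients gives a polynomial bounded by $\sqrt K$, so the kernel with coefficient matrix $\gamma\,\mathrm{Id}-\Sigma$ has size at most $K^2\gamma=o(1)$.

Applying \eqref{eqn:split} to each $Q_k+P_k$, with weights $\beta_k$, produces a remainder of size at most $\nu^{-1+o(1)}$. Therefore
\[
\sum_k\beta_k(e_k\ell)\sq\preccurlyeq(1+\eta)\sum_k\beta_kQ_k\sq+\gamma\sum_ke_k\sq.
\]

\emph{Step 4: conclusion.} Substitute this into \eqref{eqn:taylor}, recalling that $e_1=1$. For some kernel $S$ of size $o(1)$,
\begin{align*}
f_K-h={}&\Big\{(1-3\eta)w_1-(1+\eta)\sum_k\beta_kQ_k\sq\Big\}+\{\eta w_1+S\}+\{\eta w_1+\tilde h\}\\
&+\Big\{\eta w_1-\gamma+\sum_{k\ge2}(w_k-\gamma)e_k\sq+\sum_k\tilde\beta_k(e_k\ell^2)\sq\Big\}.
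\end{align*}
The $w_k$ with $k\le K$ are bounded away from zero. For large $\nu$, the second and third brackets therefore lie in $\sP_n$ by Lemma~\ref{lem:cone}(i) and (ii). The fourth does so because it is a positive combination of kernels $g\sq$ with $g\ge0$.

The first bracket equals $(1-3\eta)w_1(1-\E[Z\sq])$, where
\[
Z\equiv\Big\{\frac{1+\eta}{(1-3\eta)w_1}\Big\}^{1/2}\sum_k\zeta_k\beta_k^{1/2}Q_k
\]
and the $\zeta_k$ are independent random signs. Map $I$ affinely onto $[0,1]$. This preserves BV norms and changes $L^2$ norms by a factor $1+o(1)$. By \eqref{eqn:trace},
\[
n\,\E\|Z\|_2^2\le(1+o(1))\frac{(1-\epsilon)(1+\eta)^2}{(1-3\eta)(1-\eta)^4}\le1-\frac\epsilon2,
\]
provided that $\eta$ was chosen small enough in terms of $\epsilon$. Also, $\E\|Z\|_{\BV}^2\le\nu^{-1+o(1)}\le n^{-1/2}$. Theorem~\ref{thm:construct} with $Y=1$ shows that the first bracket lies in $\sP_n$.

Hence $f\in\sP_n$. Since $\epsilon$ was arbitrary, the second half of \eqref{eqn:two} follows.
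\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:triples}]
(i) Take an extension $(U_1,\ldots,U_n)$, and put $T_i\equiv\phi(U_i)$ and $\Psi(s)\equiv\int_s^1\psi(t)\,\d t$. Since $\psi$ is 3-monotone, it is continuously differentiable on $(0,\infty)$. By \eqref{eqn:survival}, given $T_1=s$, any two of the other variables have survival function $\psi'(s+t+t')/\psi'(s)$. Thus, for distinct $i,l\ge2$ and almost every $s\in(0,1)$,
\[
\E[T_i\mid T_1=s]=\frac{\psi(s)}{|\psi'(s)|},\qquad
\E[T_iT_l\mid T_1=s]=\frac12\E[T_i^2\mid T_1=s]=\frac{\Psi(s)}{|\psi'(s)|}.
\]
The conditional variance of $T_2+\cdots+T_n$ is therefore
\[
n(n-1)\frac{\Psi(s)}{|\psi'(s)|}-(n-1)^2\frac{\psi(s)^2}{\psi'(s)^2}.
\]
Its non-negativity gives $n\Psi\Psi''\ge(n-1)(\Psi')^2$, which holds throughout $(0,1)$ by continuity. This says that $H\equiv\Psi^{1/n}$ is convex.

Since $H$ is decreasing and $H(1)=0$, both $H(t)/(1-t)$ and $|H'(t)|$ are non-increasing. Hence so is
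\[
\psi(t)/(1-t)^{n-1}=n\{H(t)/(1-t)\}^{n-1}|H'(t)|.
\]
In particular, $\psi(t)\le(1-t)^{n-1}$, that is, $\phi(u)\le1-u^{1/(n-1)}$. The zero set of $C$ is $\{\sum_i\phi(u_i)\ge1\}$, so the stated inclusion follows.

(ii) By Lemma~\ref{lem:mixture}, $\psi_\lambda$ is a mixture of functions $(1-t)_+^q$ with $q\ge m$. It is therefore $n$-monotone for $n\le m+1$. The same lemma gives $\psi_\lambda(t)\ge p_1(1-t)^m$. If the trivariate PD copula exists and has any extension to $n$ dimensions, then (i) gives $p_1(1-t)^m\le(1-t)^{n-1}$ on $[0,1)$. Letting $t\uparrow1$ shows that $n\le m+1$. Both assertions follow.
\end{proof}

\end{document}
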